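\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}

\setlist[itemize]{leftmargin=1.6em,itemsep=2pt,topsep=4pt}
\setlist[enumerate]{leftmargin=1.8em,itemsep=2pt,topsep=4pt}

\title{\textbf{Realising Loopless Independence Systems\\ in Unsplittable Flow by Halving Demands}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-cost choices in an acyclic single-source unsplittable-flow instance can encode any finite loopless independence system. Afrasyab proved this with a number of vertices and arcs linear in the size of the ground set plus the total size of the minimal forbidden sets. This note gives a simpler proof. Each element becomes a path that can be entered only at the source. The \(j\)th minimal forbidden set becomes a terminal of demand \(2^{-j}\), attached to the paths of its elements. There are no hybrid routes to control, and one geometric series proves both directions of the theorem. The demands are no longer all equal, as they were in the original construction, but the encoding length remains polynomial.
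\end{abstract}

\section{Introduction}

A single-source flow is unsplittable if each terminal receives its whole demand along one path. Dinitz, Garg, and Goemans showed that any fractional flow can be made unsplittable at the price of an extra load of at most \(D\), the largest demand, on each arc \cite{dgg1999}. Goemans conjectured that this can always be done at no extra cost. In July 2026 Rybin announced a counterexample, found with GPT-5.6 Pro \cite{rybin2026}. Each of its three terminals has a zero-cost path, and the load bounds allow at most one of these paths to be used. The admissible zero-cost choices are thus the stable sets of a triangle.

Afrasyab asked which set systems arise in this way, and proved that every finite loopless independence system does \cite[Theorem~5]{afrasyab2026}. That construction has a zero-cost chain for each element and an auxiliary terminal for each minimal forbidden set. The auxiliary terminal must occupy part of the chain of one of its elements. All demands equal \(1\), so the auxiliary terminals have to be kept out of each other's way. Every incidence between an element and a forbidden set therefore receives its own resource arc and its own entrance from the source, with connector arcs between consecutive resources. The extra entrances create hybrid routes, which are handled by additional arc costs and two lemmas.

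If the auxiliary demands are \(\frac12,\frac14,\frac18,\ldots\), they need not be kept apart at all. Each is larger than all later ones together, so the fractional flow that they share along a chain never makes room for one of them beside a unit demand. Their total is below \(1\), so on an otherwise unused chain they all fit at once.

\subsection{Contributions}

We give a self-contained proof of Afrasyab's theorem, with the same hypothesis and the same size bound. It is simpler in three respects.
\begin{enumerate}
  \item Chains have no side entrances. Every source--terminal path is determined by its last arc, so no lemmas on hybrid routes are needed.
  \item An incidence takes one vertex and two arcs, in place of two vertices and four arcs. First and later incidences on a chain are treated alike.
  \item The demands that represent elements are not split by the fractional flow, and the only estimate in the proof is a geometric sum.
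\end{enumerate}

\subsection{Scope}

The theorem and the notion of realisation are Afrasyab's; only the proof is offered as new. As in \cite{afrasyab2026}, size means the number of vertices and arcs. The numbers in our instance are longer than in the original one, as discussed in Section~\ref{sec:discussion}. We do not revisit the separate threshold calculation for odd cycles in that paper.

\section{Related work}

The closest work, and the only earlier proof known to us, is \cite{afrasyab2026}. We keep its outline: a free chain and a paid direct arc for each element, and an evenly split auxiliary demand for each minimal forbidden set, which must be routed through an unselected element. What changes is the way the auxiliary demands reach and share the chains.

The shape of our network is also known. Liu and Reis model the weighted chairman-assignment and carpooling problems by paths leaving a common source, with terminals attached along them \cite[Section~2]{liureis2025}. Our graph is their carpooling network with one more terminal at the end of each path and a direct arc to that terminal. Ge, Xie, Li, and Li keep the set of paths explicit in a similar way, by adding to an arborescence only arcs that enter terminals, in their analysis of Rybin's example \cite{ge2026}.

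Demands that halve along a path are a standard device in unsplittable flow. They appear in the integrality-gap example of Chakrabarti, Chekuri, Gupta, and Kumar \cite{ccgk2007}. Our observation is that such demands, on such a network, make the incidence gadgets of \cite{afrasyab2026} unnecessary. No result from these papers is used in the proof.

\section{Model and definitions}

We use the model of \cite{afrasyab2026}. An \emph{instance} consists of a finite acyclic digraph \(G=(V,A)\), a source \(s\), terminals \(t\) with demands \(d_t>0\), nonnegative arc costs, and a fractional flow \(x\in\R_{\ge0}^A\) that delivers \(d_t\) units from \(s\) to each terminal \(t\). Put \(D=\max_t d_t\). A \emph{routing} assigns to each terminal \(t\) one directed \(s\)--\(t\) path, and any such path in \(G\) is allowed. The \emph{load} of an arc is the total demand of the terminals whose paths use it.

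\begin{definition}[Additive goodness]
A routing is \emph{\(1\)-good} if each arc \(a\) has load at most \(x(a)+D\).
\end{definition}

An \emph{independence system} on a finite nonempty set \(E\) is a nonempty family \(\calI\subseteq2^E\) closed under taking subsets. Its \emph{minimal forbidden sets} \(F_1,\ldots,F_m\), listed in any order, are the inclusion-minimal subsets of \(E\) outside \(\calI\). A set belongs to \(\calI\) exactly when it contains no \(F_j\). The system is \emph{loopless} if it contains all singletons, that is, if \(|F_j|\ge2\) for all \(j\).

\begin{definition}[Strong realisation \cite{afrasyab2026}]
Suppose that an instance has a \emph{primary} terminal \(t_i\) for each \(i\in E\), and possibly other, \emph{auxiliary}, terminals. A routing \emph{selects} \(i\) if its path to \(t_i\) has cost zero. The instance \emph{strongly realises} \(\calI\) if
\begin{enumerate}
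  \item for each \(i\in E\) there is exactly one zero-cost \(s\)--\(t_i\) path; and
  \item a set \(S\subseteq E\) is the set of elements selected by some \(1\)-good routing if and only if \(S\in\calI\).
\end{enumerate}
\end{definition}

\section{The universal realisation theorem}\label{sec:universal}

Let \(\calI\) be a loopless independence system on \(E\) with minimal forbidden sets \(F_1,\ldots,F_m\).

\subsection{Construction}

Take a source \(s\), a primary terminal \(t_i\) of demand \(1\) for each \(i\in E\), and an auxiliary terminal \(a_j\) of demand \(2^{-j}\) for \(j=1,\ldots,m\). Thus \(D=1\). For each \(i\in E\), add:
\begin{itemize}
  \item a \emph{direct arc} \(s\to t_i\) of cost \(1\);
  \item a zero-cost directed path from \(s\) to \(t_i\), called \emph{chain \(i\)}, whose inner vertices are new vertices \(v_{i,j}\), one for each \(j\) with \(i\in F_j\), in increasing order of \(j\); and
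  \item a zero-cost arc \(v_{i,j}\to a_j\) from each of these vertices.
\end{itemize}
If \(i\) lies in no \(F_j\), subdivide its one-arc chain once to avoid parallel arcs.

Every arc moves forward along a chain or ends at a terminal, and terminals are sinks, so the graph is acyclic. Every inner vertex of a chain has in-degree one, so a path from \(s\) is determined by its last arc. Hence \(t_i\) has exactly two paths, its direct arc and its chain, and only the chain has cost zero. Likewise \(a_j\) has exactly one path for each \(i\in F_j\), which follows chain \(i\) as far as \(v_{i,j}\).

\subsection{Fractional flow}

Let \(x\) send each primary demand along its direct arc and divide the demand of each \(a_j\) equally among its \(|F_j|\) paths. Write \(r_{i,j}\) for the arc entering \(v_{i,j}\). It carries flow only to terminals \(a_\ell\) with \(\ell\ge j\). Since every \(|F_\ell|\ge2\),
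\begin{equation}\label{eq:key}
x(r_{i,j})\le\frac12\sum_{\ell=j}^{m}2^{-\ell}<2^{-j}.
\end{equation}

\begin{theorem}[Universal realisation; Afrasyab \cite{afrasyab2026}]\label{thm:universal}
Each finite loopless independence system, with ground set \(E\) and minimal forbidden sets \(F_1,\ldots,F_m\), is strongly realised by an acyclic single-source unsplittable-flow instance with
\[
O\Bigl(|E|+\sum_{j=1}^m|F_j|\Bigr)
\]
vertices and arcs.
\end{theorem}

\begin{proof}
The instance above has the stated size, and each primary terminal has a unique zero-cost path. It remains to determine which sets the \(1\)-good routings select.

Suppose that a routing selects a set \(S\notin\calI\), say \(S\supseteq F_j\). The path to \(a_j\) uses \(r_{i,j}\) for some \(i\in F_j\). So does the path to \(t_i\), because \(i\) is selected. By \eqref{eq:key}, this arc has load at least \(2^{-j}+1>x(r_{i,j})+D\), and the routing is not \(1\)-good.

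Now let \(S\in\calI\). Send \(t_i\) along its chain if \(i\in S\) and along its direct arc otherwise. Send each \(a_j\) along the chain of some element of the nonempty set \(F_j\setminus S\). This routing selects exactly \(S\). Each arc in use carries either one primary demand and nothing else, or auxiliary demands only, which total at most \(\sum_{j=1}^m2^{-j}<1\). Every load is therefore at most \(1=D\), and the routing is \(1\)-good.
\end{proof}

\begin{corollary}\label{cor:graphs}
The stable sets of any finite simple graph are strongly realised by an acyclic instance, with linearly many vertices and arcs, in which every terminal has exactly two paths from the source.
\end{corollary}

\begin{proof}
The minimal forbidden sets are the edges, so \(|F_j|=2\) for all \(j\) in the construction above.
\end{proof}

\section{A \(C_5\) example}

Let \(E=\{1,\ldots,5\}\) and \(F_j=\{j,j+1\}\), with elements read modulo \(5\). Multiply all demands and flows by \(64\), so that each primary demand equals \(D=64\). Table~\ref{tab:c5} lists the quantities in \eqref{eq:key}. A selected element uses up the whole allowance \(D\) on its chain and leaves room \(x(r_{i,j})\) on \(r_{i,j}\). In each column, the demand exceeds the room on both available arcs.

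\begin{table}[ht]
\centering
\caption{Auxiliary demands and fractional loads for \(C_5\), multiplied by \(64\).}
\label{tab:c5}
\smallskip
\begin{tabular}{@{}lrrrrr@{}}
\toprule
\(j\) & 1 & 2 & 3 & 4 & 5\\
\midrule
demand of \(a_j\) & 32 & 16 & 8 & 4 & 2\\
\(x(r_{j,j})\) & 17 & 8 & 4 & 2 & 1\\
\(x(r_{j+1,j})\) & 24 & 12 & 6 & 3 & 1\\
\bottomrule
\end{tabular}
\end{table}

This network has \(21\) vertices, \(30\) arcs, and \(2^{10}\) routings. The network for \(C_5\) in \cite{afrasyab2026} has \(31\) vertices, \(45\) arcs, and \(3^{10}\) routings.

\section{Discussion and limitations}\label{sec:discussion}

None of the following remarks is needed for Theorem~\ref{thm:universal}. Put \(N=\sum_j|F_j|\). When every element lies in a minimal forbidden set, our graph has \(1+|E|+m+N\) vertices and \(2|E|+2N\) arcs. The original has \(1+|E|+m+2N\) vertices and \(|E|+4N\) arcs.

The original instance has two features that the theorem does not assert and that ours lacks. Its demands are all equal, and a forbidden selection violates some load bound by at least \(D/4\). Our demands span a factor of \(2^m\), and the violation we guarantee is the slack \(2^{-m-1}\) in \eqref{eq:key}. The binary encoding is still polynomial in \(|E|+N\), since all the data have the common denominator \(2^m\prod_j|F_j|\), which has \(O(N)\) bits. If demands are recorded by their exponents and the flow by its paths, each named by its last arc, then \(O(|E|+N)\) integers of logarithmic length suffice.

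Often far fewer scales are needed. Colour the minimal forbidden sets with \(1,\ldots,k\) so that intersecting sets have different colours. List them by increasing colour, and give the terminal of a set of colour \(c\) the demand \(2^{-c}\). A chain meets each colour at most once, so both geometric bounds hold chain by chain and the same proof applies. For every cycle, the demands \(1,\frac12,\frac14,\frac18\) are then enough.

Finally, our flow vanishes on the last arc of each chain, which the model permits. To make it positive on every arc, move \(2^{-m-2}\) units of each primary demand onto its chain. The inequality \(x(r_{i,j})<2^{-j}\) survives, and the proof uses nothing else about \(x\) beyond nonnegativity.

\section{Conclusion}

Every finite loopless independence system can be realised on a network in which paths from the source merge only at terminals. Halving the auxiliary demands does the work that private entrances and connectors did in the original proof. We do not know whether networks of this kind can realise all such systems when the ratio between the largest and smallest demand is bounded by a constant.

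\end{document}
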